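# Duality for minimum cost flows on networks that are not locally finite

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex minimum cost flow problems on countable networks whose nodes may have infinite degree. We assume that the arc flows lie in bounded intervals, that the costs are continuous with summable sup norms, and that a feasible flow exists. In this setting the finite support dual may have a gap, and so may every Fenchel dual whose variable is orthogonal to the circulations. We obtain zero duality gap with a dual whose variables are a node potential and well-orderings of its level sets. The proof rests on an extension of Gale's feasibility theorem to countable networks with summable supplies, which also gives a max-flow min-cut theorem for flows to infinity. Finally, potentials that vanish eventually along every ray suffice, for all such data on a graph and on its extensions by finitely many pendant rays, if and only if no ray of the graph is dominated.

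**Keywords** Monotropic optimization · Zero duality gap · Minimum cost flow · Infinite network · Max-flow min-cut · Dominated ray

**Mathematics Subject Classification** 90C35 · 90C46 · 05C21 · 05C63

## 1 Introduction

The convex minimum cost flow problem on a directed network $G=(N,A)$ is

$$
\text{(P)}\qquad \inf\ \sum_{a\in A}c_a(x_a)\quad\text{s.t.}\quad \sum_{j}x_{ij}-\sum_j x_{ji}=s_i\ \ (i\in N),\qquad l_a\le x_a\le u_a\ \ (a\in A).
$$

For finite networks, feasibility is decided by the cut conditions of Gale [4], and a dual problem in node potentials has no gap [9,13]. Countably infinite networks have been treated by simplex methods [14,15] and by duality [6,11], under the assumption that every node has finite degree. Under the same assumption, Luc and Volle [8, Proposition 5] proved that multipliers of finite support give zero duality gap when the capacities are finite and the costs are continuous, nonnegative and have summable sup norms. They also observed that without local finiteness the space of circulations need not be closed, in which case their theory does not apply.

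This leaves the question of what the dual of (P) should be when some nodes have infinite degree. We answer it for bounded arc intervals and continuous convex costs with summable sup norms.

Enlarging the space of multipliers does not suffice, because a term is missing from the dual objective. This term measures how much flow can escape to infinity inside a set $S$ of nodes. To define it, we well-order $S$. At each limit ordinal we take the lower limit of the capacities of the cuts that approach it. We add these numbers and take the infimum over all well-orderings. With this quantity we prove three results.

- Gale's theorem holds on every countable network with summable supplies, once the new term is added to the capacity of each cut (Theorem 1). This gives min-max formulas for flows to infinity and for arc-disjoint rays (Corollary 1).
- If (P) is feasible, the dual in node potentials has no gap, once the new term is integrated over the level sets of the potential (Theorem 2).
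- If no ray is dominated by a node, the new term can be avoided. If some ray is dominated, then after one pendant ray is attached there are data for which every multiplier orthogonal to the circulations leaves a gap (Theorem 3).

The closest earlier result without local finiteness that we know is the max-flow min-cut theorem of Aharoni, Berger, Georgakopoulos, Perlstein and Sprüssel [1]. It produces an orthogonal pair of a flow and an ordinary cut between two nodes of a countable network, and involves no costs. For flows to infinity ordinary cuts are insufficient (Example 2). Georgakopoulos [5] treats electrical networks with infinite degrees by relaxing the node law, whereas we keep that law at every node.

We borrow two ideas. Testing a Hall-type condition along transfinite sequences, with lower limits at limit ordinals, is the method of Nash-Williams' criterion for countable marriage problems [10]. The arguments of Sect. 4 follow the pattern of Choquet's capacitability theorem [2]. We are not aware of earlier versions of Theorems 1–3.

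Section 2 fixes notation and shows how the finite support dual fails. Section 3 introduces the capacity at infinity. In Sect. 4 we truncate the network one node at a time. Sections 5 and 6 contain the feasibility and duality theorems, and Sect. 7 deals with dominated rays.

## 2 Preliminaries

Let $N=\{v_1,v_2,\dots\}$ and $N_n:=\{v_1,\dots,v_n\}$, and let $A$ be a set of ordered pairs of distinct nodes. We write $\bar S:=N\setminus S$. Paths, components and rays (one-way infinite paths) refer to the underlying undirected graph unless they are called directed. See [3] for the terminology.

For $a\in A$, let $l_a\le u_a$ be real numbers. Let $c_a$ be convex and continuous on $[l_a,u_a]$ and equal to $+\infty$ elsewhere, and put $\|c_a\|:=\max_{[l_a,u_a]}|c_a|$. A vector $x\in\mathbb R^A$ is *node summable* if the sum of $|x_a|$ over the arcs at each node is finite. Its divergence is then $\operatorname{div}x(i):=\sum_jx_{ij}-\sum_jx_{ji}$. Feasible solutions of (P) are required to be node summable. Our hypothesis on (P) is

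**(H)** *$\sum_{a\in A}\|c_a\|<+\infty$, and (P) has a feasible solution $\hat x$.*

As in [8], we translate by $\hat x$. Let $K$ be the space of *circulations*, that is, of node summable vectors with zero divergence. Put $\hat c_a(z):=c_a(z+\hat x_a)$, with domain $I_a:=[l_a-\hat x_a,u_a-\hat x_a]\ni0$. Then $\inf(\mathrm P)=\inf_{z\in K}\sum_a\hat c_a(z_a)$. With $\sigma_a(y):=\max_{z\in I_a}yz\ge0$, we have

$$|\hat c_a^*(y)-\sigma_a(y)|\le\|c_a\|\qquad(y\in\mathbb R).\tag{1}$$

Hence $\sum_a\hat c_a^*(y_a)$ exists in $(-\infty,+\infty]$ for every $y\in\mathbb R^A$.

A *weight* is a function $r:N\times N\to[0,+\infty)$ that vanishes on the diagonal. It is *carried by $G$* if it vanishes on pairs of nonadjacent nodes. We write $r^\top(i,j):=r(j,i)$, $r(S,T):=\sum_{i\in S,j\in T}r(i,j)$, and $b(S):=\sum_{i\in S}b_i$ for $b\in\ell^1(N)$.

An *$r$-flow* is an antisymmetric function $g\le r$ on $N\times N$ with $\sum_j|g(i,j)|<+\infty$ for every $i$. Its divergence is $\operatorname{div}g(i):=\sum_jg(i,j)$, and $g^+:=\max(g,0)$. Note that $-g$ is an $r^\top$-flow and that $r-g$ is a weight.

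The *residual weight* of (P) is

$$r(i,j):=(u_{ij}-\hat x_{ij})+(\hat x_{ji}-l_{ji}),$$

where terms belonging to absent arcs are omitted. For $p:N\to\mathbb R$ and $a=(i,j)$, put $\nabla p(a):=p_i-p_j$. The residual weight satisfies

$$\sum_a\sigma_a(\nabla p(a))=\sum_{i,j}r(i,j)(p_i-p_j)^+.\tag{2}$$

**Remark 1** Let $r$ be the residual weight. If $z\in\prod_aI_a$ is node summable, then $g(i,j):=z_{ij}-z_{ji}$ is an $r$-flow with the same divergence. Every $r$-flow arises in this way: when $g(i,j)\ge0$, split it into two nonnegative terms $z_{ij}$ and $-z_{ji}$ within their bounds.

**Remark 2** Gale's theorem [4] states that on a finite node set, a vector $b$ with zero sum is the divergence of an $r$-flow if and only if $b(S)\le r(S,\bar S)$ for all $S$. After cancelling directed cycles, the flow decomposes into paths of total value $\|b\|_1/2$. So we may require $\sum_j|g(i,j)|\le\|b\|_1$ for all $i$.

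The finite support dual of [8] maximizes $-\sum_a\hat c_a^*(y_a)$ over the vectors $y$ of finite support that are orthogonal to $K$. It can fail on very simple networks.

**Example 1** Take nodes $s,t,m_1,m_2,\dots$ with zero supplies and $\hat x=0$. The arc $(t,s)$ has interval $[0,2]$ and cost $2-x$. The arcs $(s,m_n)$ and $(m_n,t)$ have intervals $[0,1]$ and $[0,2^{-n}]$, and zero cost. Then $\min(\mathrm P)=1$.

Let $\bar z$ equal $2$ on $(t,s)$ and $0$ elsewhere. It is the pointwise limit of the circulations of value $2$ around the triangles $tsm_n$. So every finite support vector $y$ orthogonal to $K$ is orthogonal to $\bar z$. Fenchel's inequality gives $-\sum_a\hat c_a^*(y_a)\le\sum_a\hat c_a(\bar z_a)=0$.

## 3 Capacity at infinity of a set of nodes

Let $r$ be a weight and let $\prec$ be a well-ordering of $S\subseteq N$ of order type $\theta$. For $\gamma\le\theta$, denote by $S_\gamma$ the initial segment of type $\gamma$. For each limit ordinal $\lambda\le\theta$, put

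$$w_\lambda:=\liminf_{\gamma\uparrow\lambda}\ r(S_\gamma,\,S_\lambda\setminus S_\gamma)\in[0,+\infty].$$

The *width* of $\prec$ is $w(\prec):=\sum_\lambda w_\lambda$. We define

$$\kappa_r(S):=\inf_{\prec}w(\prec),\qquad \Gamma_r(S):=r(S,\bar S)+\kappa_r(S),$$

and call $\kappa_r(S)$ the *capacity at infinity* of $S$. It vanishes on finite sets and depends only on the restriction of $r$ to $S\times S$. We omit the subscript $r$ when no confusion can arise.

**Lemma 1** *The following assertions hold.*

(i) *If $S\cap T=\emptyset$, then $\kappa(S)+\kappa(T)\le\kappa(S\cup T)$. In particular, $\kappa$ is monotone.*

(ii) *Equality holds in (i) if $T$ is finite or $r(S,T)<+\infty$.*

(iii) *If $S^1\subseteq S^2\subseteq\cdots$ have union $S$, and $r(S^n,S\setminus S^n)<+\infty$ for all $n$, then*
$$\kappa(S)\le\liminf_n\big(\kappa(S^n)+r(S^n,S\setminus S^n)\big).$$

*Proof* (i) Well-order $V:=S\cup T$. The induced ordering of $S$ has width

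$$\sum_\lambda\liminf_{\gamma\uparrow\lambda}r\big(S\cap V_\gamma,\ S\cap(V_\lambda\setminus V_\gamma)\big).$$

Indeed, the term of index $\lambda$ vanishes unless $S\cap V_\lambda$ is cofinal in $V_\lambda$. The remaining $\lambda$ correspond bijectively to the limit ordinals of the induced ordering, and for them $S\cap V_\gamma$ runs monotonically through the proper initial segments of $S\cap V_\lambda$. The same formula holds for $T$. Since the lower limit is superadditive, the two widths add up to at most the width of the ordering of $V$.

(ii) Well-order $S$ and $T$, and place $T$ after $S$. If $T$ is finite, no new limit ordinal appears. Otherwise the cuts approaching a limit ordinal $\lambda$ of $T$ acquire the additional term $r(S,T_\lambda\setminus T_\gamma)$. It tends to $0$ as $\gamma\uparrow\lambda$, because $r(S,T)<+\infty$. In both cases the widths add.

(iii) We may assume that the sequence is not eventually constant. Let $\epsilon>0$ and $S^0:=\emptyset$. Well-order $S^n\setminus S^{n-1}$ with width at most $\kappa(S^n\setminus S^{n-1})+\epsilon2^{-n}$, and concatenate these orderings. The resulting type $\theta$ is a limit ordinal. By the argument for (ii), and by (i),

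$$\sum_{\lambda<\theta}w_\lambda\le\sum_n\kappa(S^n\setminus S^{n-1})+\epsilon\le\lim_n\kappa(S^n)+\epsilon .$$

The sets $S^n$ are cofinal among the proper initial segments, so $w_\theta\le\liminf_nr(S^n,S\setminus S^n)$. □

By Lemma 1(ii), $\kappa_r$ does not change when $r$ is modified only on pairs that meet a fixed finite set of nodes.

**Lemma 2** *The following assertions hold.*

(i) *$\Gamma(S\cup T)+\Gamma(S\cap T)\le\Gamma(S)+\Gamma(T)$ for all $S,T\subseteq N$.*

(ii) *Let $\mu_k>0$ and $r(S^k,\overline{S^k})<+\infty$ for $k=1,\dots,m$. If $p\le\sum_k\mu_k1_{S^k}$, then*
$$\int_0^\infty\kappa(\{p>t\})\,dt\le\sum_k\mu_k\kappa(S^k).$$

(iii) *If $r$ is carried by $G$ and $S$ contains no ray, then $\kappa(S)=0$.*

*Proof* (i) We may assume that the right-hand side is finite. Then $r(S,T\setminus S)<+\infty$, and Lemma 1 gives

$$\kappa(S\cup T)+\kappa(S\cap T)=\kappa(S)+\kappa(T\setminus S)+\kappa(S\cap T)\le\kappa(S)+\kappa(T).$$

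The cut function $S\mapsto r(S,\bar S)$ is submodular term by term.

(ii) For $\emptyset\ne M\subseteq\{1,\dots,m\}$, let $Z_M$ consist of the nodes that lie in $S^k$ exactly for $k\in M$. List these sets by decreasing $|M|$. If $Z_M$ precedes $Z_{M'}$, there is $k\in M\setminus M'$, and so $r(Z_M,Z_{M'})\le r(S^k,\overline{S^k})<+\infty$. By Lemma 1, $\kappa$ is therefore additive on unions of the sets $Z_M$. For $t>0$ we obtain

$$\kappa(\{p>t\})\le\sum_{M:\ \mu(M)>t}\kappa(Z_M),\qquad\text{where }\mu(M):=\sum_{k\in M}\mu_k.$$

The integral of the right-hand side is $\sum_M\mu(M)\kappa(Z_M)=\sum_k\mu_k\kappa(S^k)$.

(iii) By Lemma 1(ii) and (iii), a set with $\kappa>0$ has a component with $\kappa>0$. Suppose that $\kappa(S)>0$. Choose such a component $C^1$ of $S$ and a node $i_1\in C^1$. Given $C^k$ and $i_k\in C^k$, the set $C^k\setminus\{i_k\}$ has a component $C^{k+1}$ with $\kappa(C^{k+1})>0$. Since $C^k$ is connected, $C^{k+1}$ contains a neighbour $i_{k+1}$ of $i_k$. Then $i_1i_2\dots$ is a ray in $S$. □

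The next result replaces the summation of the node equations over a set, which is not legitimate when the set is infinite.

**Proposition 1** *Let $g$ be an $r$-flow with $b:=\operatorname{div}g\in\ell^1(N)$. For every $S\subseteq N$,*

$$b(S)+g^+(\bar S,S)\le g^+(S,\bar S)+\kappa_r(S).\tag{3}$$

*Proof* Well-order $S$, with type $\theta$. We prove by induction on $\gamma\le\theta$ that

$$b(S_\gamma)+g^+(\overline{S_\gamma},S_\gamma)\le g^+(S_\gamma,\overline{S_\gamma})+\sum_{\lambda\le\gamma}w_\lambda .\tag{4}$$

This is trivial for $\gamma=0$. If $S_{\gamma+1}=S_\gamma\cup\{v\}$, the node equation at $v$ shows that both sides change by the same finite number

$$g^+(\{v\},\overline{S_{\gamma+1}})-g^+(S_\gamma,\{v\}).$$

Let $\lambda$ be a limit ordinal and suppose that (4) holds for all $\gamma<\lambda$. For these $\gamma$,

$$b(S_\gamma)+g^+(\overline{S_\lambda},S_\gamma)\le g^+(S_\lambda,\overline{S_\lambda})+r(S_\gamma,S_\lambda\setminus S_\gamma)+\sum_{\lambda'<\lambda}w_{\lambda'} .$$

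As $\gamma\uparrow\lambda$, the left-hand side tends to $b(S_\lambda)+g^+(\overline{S_\lambda},S_\lambda)$. Taking lower limits gives (4) at $\lambda$. Finally, take $\gamma=\theta$ and the infimum over the well-orderings. □

## 4 Truncation at a node of infinite degree

For a node $v$, let $r^{v,n}$ be obtained from $r$ by setting to zero the weights of $(v,v_m)$ and $(v_m,v)$ for all $m>n$. Given a family $\mathcal S$ of subsets of $N$ and finite sets $U\subseteq W\subseteq N$, put

$$\beta_r(W,U):=\inf\{\Gamma_r(S):\ S\in\mathcal S,\ S\cap W=U\}.$$

We call $\mathcal S$ *adequate* for $G$ if it contains all finite sets, is closed under subsets and finite unions, and satisfies

$$\lim_{n\to\infty}\beta_{r^{v,n}}(W,U)=\beta_r(W,U)\tag{5}$$

for all $v,W,U$ and all weights $r$ carried by $G$. When $G$ is locally finite, the family of finite sets is adequate, because $r^{v,n}=r$ for large $n$. The following proposition is the main step in the general case.

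**Proposition 2** *The family of all subsets of $N$ is adequate for every $G$.*

*Proof* Write $r_n:=r^{v,n}$ and $\Gamma_n:=\Gamma_{r_n}$. All these weights have the same capacity at infinity $\kappa$ as $r$, and $\Gamma_n\le\Gamma_{n+1}\le\Gamma_r$.

Split the sets $S$ with $S\cap W=U$ into two classes, according to whether they contain $v$. Each class is closed under unions and intersections. Fix a class, let $m_n$ be the infimum of $\Gamma_n$ over it, and put $m:=\lim_nm_n$. It suffices to prove that, if $m<+\infty$ and $\epsilon>0$, the class contains a set $S$ with $\Gamma_r(S)\le m+\epsilon$.

Choose $T^n$ in the class with $\Gamma_n(T^n)\le m_n+\epsilon2^{-n}$.

*Case 1. The sets of the class contain $v$.* Put $S^n:=T^1\cup\dots\cup T^n$. On this class $\Gamma_n=\Gamma_{n-1}+\Delta$, where $\Delta(S)$ equals $r(v,v_n)$ if $v_n\notin S$ and $0$ otherwise. Thus $\Delta(S^n)\le\Delta(T^n)$. By Lemma 2(i),

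$$\Gamma_n(S^n)+\Gamma_{n-1}(S^{n-1}\cap T^n)\le\Gamma_{n-1}(S^{n-1})+\Gamma_n(T^n).$$

The second term on the left is at least $m_{n-1}$. Hence

$$\Gamma_n(S^n)-m_n\le\Gamma_{n-1}(S^{n-1})-m_{n-1}+\epsilon2^{-n},$$

and by induction $\Gamma_n(S^n)\le m+\epsilon$ for all $n$.

Let $S:=\bigcup_nS^n$. We apply Lemma 1(iii) to the sets $S^n\setminus\{v\}$. The weights $r$ and $r_n$ agree on pairs that avoid $v$, so the finiteness assumption of that lemma holds and

$$\kappa(S)=\kappa(S\setminus\{v\})\le\liminf_n\big(\kappa(S^n)+r_n(S^n,S\setminus S^n)\big).$$

By monotone convergence, $r(S,\bar S)=\lim_nr_n(S^n,\bar S)$. Adding these relations gives $\Gamma_r(S)\le\liminf_n\Gamma_n(S^n)\le m+\epsilon$.

*Case 2. The sets of the class omit $v$.* Put $S^n:=T^1\cap\dots\cap T^n$. Now $\Delta(S)$ equals $r(v_n,v)$ if $v_n\in S$ and $0$ otherwise, so again $\Delta(S^n)\le\Delta(T^n)$. The computation above, with unions and intersections interchanged, gives $\Gamma_n(S^n)\le m+\epsilon$.

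Let $S:=\bigcap_nS^n$. Then $\kappa(S)\le\kappa(S^n)$ for all $n$, and

$$r(S,\bar S)=\lim_nr_n(S,\overline{S^n})\le\liminf_nr_n(S^n,\overline{S^n}).$$

Hence $\Gamma_r(S)\le m+\epsilon$. □

For a graph $L$ on $N$, let $r_L$ be equal to $r$ on pairs adjacent in $L$ and zero elsewhere.

**Lemma 3** *Let $\mathcal S$ be adequate for $G$, let $r$ be carried by $G$, and let $t<\beta_r(W,U)$. There is a locally finite graph $L$ on $N$ such that $r_L(S,\bar S)>t$ for every finite set $S$ with $S\cap W=U$.*

*Proof* Put $r_0:=r$. By (5), we can choose successively $n_k\ge k$ such that $r_k:=(r_{k-1})^{v_k,n_k}$ satisfies $\beta_{r_k}(W,U)>t$. Join $v_k$ and $v_m$ in $L$ when $k<m\le n_k$. Then $L$ is locally finite.

The steps after the $k$th do not affect pairs that meet $N_k$, so $r_L=r_k$ on these pairs. If $S\subseteq N_k$ and $S\cap W=U$, then $r_L(S,\bar S)=\Gamma_{r_k}(S)>t$. □

## 5 Feasibility and flows to infinity

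We now extend Gale's theorem to arbitrary degrees.

**Theorem 1** *Let $r$ be a weight on $N$ and let $b\in\ell^1(N)$. There is an $r$-flow with divergence $b$ if and only if*

$$-r(\bar S,S)-\kappa_{r^\top}(S)\ \le\ b(S)\ \le\ r(S,\bar S)+\kappa_r(S)\tag{6}$$

*for every $S\subseteq N$. If $b$ has finite support and $r$ is carried by $G$, it suffices to verify (6) on a family that is adequate for $G$.*

*Proof* Necessity follows from Proposition 1, applied to $g$ and to $-g$.

For sufficiency, assume first that $b$ is supported in a finite set $W$ and that (6) holds on an adequate family. By Proposition 2, applied to the complete graph, this includes the case of an arbitrary weight for which (6) holds for all $S$.

*Claim 1. For each $\tau\in(0,1)$ there is an $r$-flow $g$ with divergence $\tau b$ and $\sum_j|g(i,j)|\le2\|b\|_1$ for all $i$.*

For each $U\subseteq W$ with $b(U)\ne0$, apply Lemma 3 with $t=\tau|b(U)|$. Use the weight $r$ if $b(U)>0$, and $r^\top$ if $b(U)<0$. The union $L$ of the finitely many graphs so obtained is locally finite, and

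$$-r_L(\bar S,S)\le\tau b(S)\le r_L(S,\bar S)\qquad\text{for all finite }S.$$

For $N_n\supseteq W$, contract $\overline{N_n}$ to one node with supply $-\tau b(N)$. The displayed inequalities are Gale's conditions for this finite network. Remark 2 provides a flow $g_n$ on it, with absolute row sums at most $2\|b\|_1$. A subsequence of $(g_n)$ converges on every pair of nodes. Since $L$ is locally finite, the limit satisfies all the node equations.

*Claim 2. There is an $r$-flow with divergence $b$.*

Let $h_1$ be given by Claim 1 for $\tau=1/2$. If $g$ is given by Claim 1 for some $\tau>1/2$, then $g-h_1$ is an $(r-h_1)$-flow with divergence $(\tau-\frac12)b$. By the necessity part, and by letting $\tau\uparrow1$, the vector $b/2$ satisfies (6) for the weight $r-h_1$ and all $S$.

Repeating this argument, we obtain $(r-h_1-\dots-h_{k-1})$-flows $h_k$ with divergence $2^{-k}b$ and absolute row sums at most $2^{2-k}\|b\|_1$. Their sum is the required flow.

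Finally, let $b\in\ell^1(N)$ satisfy (6) for all $S$. Add two nodes $s$ and $t$, with weights $r(s,i):=b_i^+$ and $r(i,t):=b_i^-$, all other new weights being zero. Prescribe the divergence $b^+(N)$ at $s$, $-b^-(N)$ at $t$, and $0$ on $N$.

The upper inequality in (6) is trivial for sets that omit $s$. For $S\subseteq N$, the values of $\Gamma$ at $S\cup\{s\}$ and $S\cup\{s,t\}$ in the enlarged network are, respectively,

$$b^+(\bar S)+b^-(S)+\Gamma_r(S)\ge b^+(N)\quad\text{and}\quad b^+(\bar S)+\Gamma_r(S)\ge b^+(N)-b^-(N).$$

So the upper inequality holds for all sets, and the lower one follows by symmetry. Claim 2 gives a flow, which must saturate all pairs $(s,i)$ and $(i,t)$. Its restriction to $N$ has divergence $b$. □

A flow with nonnegative divergence has no sink, so all that it carries goes to infinity. The next corollary justifies the name of $\kappa$.

**Corollary 1** *Let $r$ be a weight on $N$.*

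(i) *For $s\in N$, the supremum of the numbers $t$ such that $t1_{\{s\}}$ is the divergence of an $r$-flow equals $\inf_{S\ni s}\Gamma_r(S)$. It is attained when finite.*

(ii) *$\kappa_r(N)$ is the supremum of $\sum_i\operatorname{div}g(i)$ over the $r$-flows $g$ whose divergence is nonnegative and has finite support.*

(iii) *If $r$ is the indicator function of $A$, then the supremum of the sizes of finite families of arc-disjoint directed rays in $G$ is the least width of a well-ordering of $N$.*

*Proof* Assertion (i) is a special case of Theorem 1.

For finite $W$, put $\beta(W):=\inf_{S\supseteq W}\Gamma_r(S)$. We first show that

$$\kappa_r(N)=\sup_W\beta(W).\tag{7}$$

The inequality $\ge$ is clear. Suppose that the supremum is finite, and choose $T^n\supseteq N_n$ with $\Gamma_r(T^n)\le\beta(N_n)+\epsilon2^{-n}$. Put $S^n:=T^1\cup\dots\cup T^n$. Since $S^{n-1}\cap T^n\supseteq N_{n-1}$, Lemma 2(i) gives inductively $\Gamma_r(S^n)\le\beta(N_n)+\epsilon(1-2^{-n})$. Lemma 1(iii) now yields (7).

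(ii) The supremum is at most $\kappa_r(N)$ by Proposition 1. Given $0\le t\le\beta(W)$ with $t$ finite, add a node $s$ with $r(s,i):=t$ for $i\in W$. Every set containing $s$ has $\Gamma\ge t$, so (i) gives a flow of value $t$ from $s$. Restrict it to $N$ and use (7).

(iii) Widths are integers or $+\infty$, so the least width exists and equals $\kappa_r(N)$. By (ii), the existence of $k$ arc-disjoint directed rays implies $k\le\kappa_r(N)$.

Conversely, let $k\le\kappa_r(N)$ be a positive integer. By (7) and Lemma 3, there are a finite set $W$ and a locally finite subnetwork in which at least $k$ arcs leave every finite set containing $W$. For large $n$, Menger's theorem gives $k$ arc-disjoint directed paths from $W$ to $\overline{N_n}$ in this subnetwork. König's lemma then gives $k$ arc-disjoint directed rays. □

**Example 2** Take nodes $s,t_1,t_2,\dots$ and arcs $(s,t_n)$ and $(t_n,t_{n+1})$, all of weight $1$. No finite set of arcs meets all directed rays from $s$, so every ordinary cut between $s$ and infinity has infinite capacity. However, the ordering $t_1,t_2,\dots,s$, of type $\omega+1$, has width $1$. The maximum flow from $s$ to infinity is $1$.

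**Example 3** No countable bound can be imposed on the order types in Corollary 1(i). Given a countable ordinal $\alpha$, build a tree whose root has label $\alpha$. A node with label $\gamma$ has countably infinitely many children of each label less than $\gamma$. Give weight $1$ to each arc from a parent to a child. The tree has no ray, so $\Gamma(N)=0$ by Lemma 2(iii).

Let $S$ contain the root and be well-ordered with $r(S,\bar S)+w(\prec)<+\infty$. If $v\in S$, then all but finitely many children of $v$ lie in $S$. Only finitely many of them follow $v$. Otherwise, the least $\lambda$ such that $S_\lambda$ contains infinitely many children following $v$ would be a limit ordinal with $w_\lambda=+\infty$. By induction, every node of $S$ with label $\gamma$ has position at least $\gamma$. So the order type of $S$ exceeds $\alpha$.

## 6 Duality for minimum cost flows

In this section $r$ is the residual weight of (P), and we write $\kappa^+:=\kappa_r$ and $\kappa^-:=\kappa_{r^\top}$. A *potential* is a function $p:N\to\mathbb R$ that takes finitely many values. Put

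$$\Pi(p):=\int_0^\infty\Big(\kappa^+(\{p>t\})+\kappa^-(\{p<-t\})\Big)\,dt .$$

Our dual problem is

$$\text{(D)}\qquad\sup_{p}\ d(p),\qquad d(p):=-\sum_{a\in A}\hat c_a^*(\nabla p(a))-\Pi(p).$$

The integral is a finite sum, and each $\kappa^\pm$ is an infimum. Thus (D) is a maximization over a potential and over one well-ordering of each of its finitely many level sets $\{p>t\}$ and $\{p<-t\}$.

**Lemma 4** *Under (H), $d(p)\le\inf(\mathrm P)$ for every potential $p$.*

*Proof* Assume that $d(p)>-\infty$. Let $z\in K\cap\prod_aI_a$, and let $g$ be the $r$-flow of Remark 1. With $S^t:=\{p>t\}$, put

$$\Sigma^+:=\sum_{i,j}g^+(i,j)(p_i-p_j)^+=\int_{\mathbb R}g^+(S^t,\overline{S^t})\,dt,$$

$$\Sigma^-:=\sum_{i,j}g^+(i,j)(p_j-p_i)^+=\int_{\mathbb R}g^+(\overline{S^t},S^t)\,dt .$$

By (1) and (2), $\Sigma^+$ is finite. For $t>0$, apply Proposition 1 to $g$ and $S^t$. For $t<0$, apply it to $-g$ and $\overline{S^t}$. Integration gives $\Sigma^-\le\Sigma^++\Pi(p)$. Summing Fenchel's inequality over the arcs, we get

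$$\sum_a\hat c_a(z_a)+\sum_a\hat c_a^*(\nabla p(a))\ge\Sigma^+-\Sigma^-\ge-\Pi(p).\qquad\square$$

**Theorem 2** *Let $G$ be a countable network with arbitrary degrees, and assume (H). Then*

$$\inf(\mathrm P)=\sup(\mathrm D).$$

*The supremum does not change if the support of $p$ is required to belong to a given family that is adequate for $G$.*

*Proof* By Lemma 4 and Proposition 2, it suffices to fix an adequate family $\mathcal S$ and $\epsilon>0$, and to find a potential $p$ with support in $\mathcal S$ such that $d(p)\ge\inf(\mathrm P)-4\epsilon$.

Choose a finite set $W$ such that the set $J$ of arcs with both ends in $W$ satisfies $\sum_{a\notin J}\|c_a\|\le\epsilon$. Let $r'$ be the residual weight of the network with $J$ removed. The weights $r'$ and $r$ have the same capacities at infinity, and so do their transposes. For $U\subseteq W$, put $\beta^+(U):=\beta_{r'}(W,U)$ and $\beta^-(U):=\beta_{r'^\top}(W,U)$. Consider the polyhedron

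$$B:=\{b\in\mathbb R^W:\ -\beta^-(U)\le b(U)\le\beta^+(U)\ \text{ for all }U\subseteq W\},$$

which contains $0$, and the finite dimensional problem

$$m:=\min\Big\{\sum_{a\in J}\hat c_a(z_a):\ z\in\prod_{a\in J}I_a,\ -\operatorname{div}z\in B\Big\}.$$

Let $z$ solve this problem. By Theorem 1, $-\operatorname{div}z$, extended by zero outside $W$, is the divergence of an $r'$-flow. By Remark 1, $z$ extends to an element of $K\cap\prod_{a\in A}I_a$. Therefore

$$\inf(\mathrm P)\le m+\epsilon.\tag{8}$$

Let $\sigma_B$ be the support function of $B$. Since $\prod_{a\in J}I_a$ is compact, the minimax theorem [12, Corollary 37.3.2] gives

$$m=\sup_{q\in\mathbb R^W}\Big(-\sum_{a\in J}\hat c_a^*(\nabla q(a))-\sigma_B(q)\Big).$$

Choose $q$ at which this expression is at least $m-\epsilon$. By linear programming duality, there are finitely many sets $U_k,U'_h\subseteq W$ and numbers $\mu_k,\nu_h>0$ with

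$$q=\sum_k\mu_k1_{U_k}-\sum_h\nu_h1_{U'_h},\qquad\sigma_B(q)=\sum_k\mu_k\beta^+(U_k)+\sum_h\nu_h\beta^-(U'_h)<+\infty .$$

Choose $S^k,T^h\in\mathcal S$ with $S^k\cap W=U_k$ and $T^h\cap W=U'_h$ such that

$$\sum_k\mu_k\Gamma_{r'}(S^k)+\sum_h\nu_h\Gamma_{r'^\top}(T^h)\le\sigma_B(q)+\epsilon .$$

Put $p:=\sum_k\mu_k1_{S^k}-\sum_h\nu_h1_{T^h}$. This potential extends $q$ and has its support in $\mathcal S$. By (1), (2) and the sublinearity of the functions $\sigma_a$,

$$\sum_{a\notin J}\hat c_a^*(\nabla p(a))\le\epsilon+\sum_k\mu_k\,r'(S^k,\overline{S^k})+\sum_h\nu_h\,r'(\overline{T^h},T^h).$$

Since $p\le\sum_k\mu_k1_{S^k}$ and $-p\le\sum_h\nu_h1_{T^h}$, Lemma 2(ii) gives

$$\Pi(p)\le\sum_k\mu_k\kappa^+(S^k)+\sum_h\nu_h\kappa^-(T^h).$$

Consequently

$$d(p)\ge-\sum_{a\in J}\hat c_a^*(\nabla q(a))-\sigma_B(q)-2\epsilon\ge m-3\epsilon,$$

and (8) completes the proof. □

**Remark 3** If $G$ is locally finite, we may take for $\mathcal S$ the family of finite sets. Then $\Pi(p)=0$, and $\nabla p$ has finite support and is orthogonal to $K$. We recover the equality of values in [8, Proposition 5].

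In contrast with that result, the infimum in Theorem 2 need not be attained. Send one unit from $s$ to $t$ through disjoint paths $s\,m_n\,t$ of capacity $1$, with cost $2^{-n}x$ on $(s,m_n)$ and zero cost on $(m_n,t)$. The infimum is $0$, but every feasible flow has positive cost.

## 7 Networks without dominated rays

A node $v$ *dominates* a ray if there are infinitely many paths from $v$ to the ray that are disjoint except at $v$. This happens in Example 2, and never in a locally finite graph.

Let $\mathcal F$ be the family of node sets that meet every ray in finitely many nodes. By Lemma 2(iii), $\Gamma_r(S)=r(S,\bar S)$ for $S\in\mathcal F$ and every weight $r$ carried by $G$. Likewise, $\Pi(p)=0$ when the support of $p$ lies in $\mathcal F$, that is, when $p$ vanishes eventually along every ray. The decomposition in the next proof is of the kind used for Jung's dispersed sets [7].

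**Proposition 3** *If no ray of $G$ is dominated, then $\mathcal F$ is adequate for $G$.*

*Proof* Only (5) needs a proof. Fix $r,v,W,U$, and let $Y$ consist of $W$, $v$ and the neighbours of $v$.

Given a ray, take a maximal family of paths from $v$ to its nodes other than $v$, disjoint except at $v$. This family is finite. Delete its nodes, together with $W\cup\{v\}$. By maximality, the remaining component that contains a tail of the ray has no neighbour of $v$, and so is disjoint from $Y$.

Enumerate the countably many pairs $(X_k,C_k)$ in which $X_k$ is finite and $C_k$ is a component of $G-X_k$ disjoint from $Y$. Put

$$D_k:=C_k\setminus\bigcup_{j<k}(C_j\cup X_j),\qquad M:=N\setminus\bigcup_kD_k\supseteq Y.$$

The sets $D_k$ are pairwise disjoint and nonadjacent. The neighbours of $D_k$ outside $D_k$ form a finite set $Z_k\subseteq M\cap(X_1\cup\dots\cup X_k)$, which does not contain $v$. Every ray has a tail in some $D_k$, namely for the least $k$ such that $C_k$ contains a tail. Hence $S\in\mathcal F$ if and only if $S\cap D_k\in\mathcal F$ for all $k$.

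For $T\subseteq M$, let $e_k(T)$ be the infimum, over the sets $T'\subseteq D_k$ in $\mathcal F$, of the total weight of the pairs that leave $T\cup T'$ and have at least one end in $D_k$. This number depends only on $T\cap Z_k$, and does not change when $r$ is replaced by $r^{v,n}$. The sets $T'$ can be chosen independently for different $k$, with summable errors. Therefore, for the family $\mathcal F$,

$$\beta_{r^{v,n}}(W,U)=\inf\Big\{r^{v,n}(T,M\setminus T)+\sum_ke_k(T):\ T\subseteq M,\ T\cap W=U\Big\},$$

and the same formula holds for $r$.

The sets $T$ in this formula form a compact subset of $\{0,1\}^M$. The function being minimized is a sum of nonnegative locally constant functions, so it is lower semicontinuous. As $n\to\infty$, it increases to the corresponding function for $r$. By compactness the minima converge, which is (5). □

To attach a *pendant ray* is to add a ray that starts at a node of $G$ and otherwise consists of new nodes. In (P), this amounts to making the supply at that node a decision variable.

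**Theorem 3** *For a countable network $G$, the following statements are equivalent.*

(i) *No ray of $G$ is dominated.*

(ii) *On every network obtained from $G$ by attaching finitely many pendant rays (possibly none), and for all data satisfying (H),*
$$\inf(\mathrm P)=\sup\Big\{-\sum_a\hat c_a^*(\nabla p(a)):\ p\text{ is a potential that vanishes eventually along every ray}\Big\}.$$

*If (i) fails, one can attach one pendant ray and choose data satisfying (H) such that $\min(\mathrm P)=1$, while $-\sum_a\hat c_a^*(y_a)\le0$ for every vector $y$ that is orthogonal to the unit circulations along double rays.*

*Proof* Attaching pendant rays preserves (i). So (i) implies (ii) by Proposition 3 and Theorem 2. The gradients of the potentials in (ii) are orthogonal to the unit circulations along double rays. It therefore remains to prove the last assertion.

Let $v$ dominate a ray $R$. We may assume that $v\notin R$. Choose paths $P_1,P_2,\dots$ from $v$ to $R$ that are disjoint except at $v$ and meet $R$ only in their last nodes. Attach a pendant ray $Q$ at $v$, and let $a_0$ be its arc at $v$.

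We travel along $Q$ towards $v$, along each $P_n$ away from $v$, and along $R$ towards infinity. We measure $x_a$ and $y_a$ in the direction of travel. Assign the interval $[0,2]$ to the arcs of $Q$, $[0,1]$ to those of $R$ and of the paths $P_n$, and $\{0\}$ to all other arcs. The cost is $2-x$ on $a_0$ and zero elsewhere. All supplies are zero, and $\hat x=0$.

Let $S$ be the node set of $R\cup\bigcup_nP_n$, so that $r(S,\bar S)=0$. List the nodes of $R$ in order, insert the interior of each $P_n$ just before its last node, and put $v$ at the end. This ordering has type $\omega+1$ and width at most $1$. By Proposition 1, every feasible flow has $x_{a_0}\le1$. The unit circulation $z^n$ along $Q$, $P_n$ and the subsequent tail of $R$ is feasible. Hence $\min(\mathrm P)=1$.

Now let $y$ be orthogonal to all $z^n$, and suppose that $\sum_a\hat c_a^*(y_a)<+\infty$. Put $\eta:=\sum_{a\in Q\setminus\{a_0\}}y_a^+$. Direct calculation gives

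$$\sum_a\hat c_a^*(y_a)=\max(-2,2y_{a_0})+2\eta+\sum_{a\in R\cup\bigcup_nP_n}y_a^+ .$$

The last series converges. The paths $P_n$ are arc-disjoint and their last nodes tend to infinity along $R$. So the part of that series lying on the support of $z^n$ tends to $0$. From $\langle y,z^n\rangle=0$ we deduce $y_{a_0}+\eta\ge0$. Thus

$$\sum_a\hat c_a^*(y_a)\ge2(y_{a_0}+\eta)\ge0.\qquad\square$$

**Remark 4** The multipliers of [8] and those of Ghate [6] are orthogonal to the circulations. In the network just constructed they leave a gap of $1$, whatever support or summability is allowed. The dual (D) closes it: for $p=1_S$ we have $-\sum_a\hat c_a^*(\nabla p(a))=2$ and $\Pi(p)=1$.

Example 1 has no ray, so Theorem 3(ii) applies to it. There the indicator function of $\{s,m_1,m_2,\dots\}$ is an optimal potential.
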